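\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\qRCCD}{$q$-RCCD}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}

\begin{document}
\title{On undecidability of convergence to the global minimum for a $q$-random coordinate constrained algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-random coordinate constrained descent algorithm minimizes a non-convex function of $n$ bounded variables under one linear constraint. Its best iterate is known to approach stationarity at an explicit rate. We show that the convergence of its objective values has no computable rate, already for integer quadratic forms on the standard simplex. For any fixed $q\ge2$ and $n\ge q+408$, it is undecidable whether the algorithm, started at a given vertex and run in exact arithmetic, converges to the unique global minimizer with probability one or with probability zero. For every computable iteration bound there is an instance that the algorithm solves in the limit almost surely, although no choice of coordinates brings the optimality gap below half of its initial value within that bound. The undecidability result also holds for the eigenvalue complementarity problem.
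\end{abstract}

\section{Introduction}
Random coordinate descent (CD) methods are popular for large problems because their iterations are cheap. For convex problems, Nesterov~\cite{Nes} bounded the number of iterations after which the objective value is close to its limit. For non-convex problems, the usual guarantee is that some iterate is nearly stationary.

Patrascu and Necoara~\cite{PN} proved such a guarantee for problems with one linear constraint, when two blocks are updated at a time. Ghaffari-Hadigheh, Sinjorgo and Sotirov~\cite{GSS} introduced the $q$-random coordinate constrained descent (\qRCCD{}) algorithm, which updates $q\ge2$ uniformly chosen coordinates. They showed that the objective values converge, and gave an explicit $O(1/m)$ bound on the smallest expected squared stationarity measure among the first $m$ iterates. Their experiments suggest that more is true: the measure that they plot decays steadily, and they compare methods by the objective values reached. Moreover, deterministic feasible descent methods converge linearly on non-convex quadratic programs, with unspecified constants, see Luo and Tseng~\cite{LT}. One may therefore ask for a rate, however slow, at which the \qRCCD{} algorithm approaches its limit value, or for a stopping criterion that detects when it is close to that value.

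Saddle points are the known obstacle. Du et al.~\cite{Du} showed that gradient descent may need exponential time to pass them, and Nouiehed, Lee and Razaviyayn~\cite{NLR} showed that under a linear inequality constraint it may converge to a strict saddle. Chen, Li and Lu~\cite{CLL} proved that unconstrained random CD with random stepsizes escapes strict saddles under non-degeneracy assumptions, and they expect that this may take exponential time. Finding a stationary point of a box constrained quadratic program is CLS-complete~\cite{FGHS}, and finding an approximate second-order stationary point of a quadratic program is PLS-hard~\cite{KPP}. None of these results excludes an exponential bound.

Two lines of work concern computability. Boche, Pohl and Poor~\cite{BPP} constructed computable continuous functions for which a step, or the limit, of the block Gauss--Seidel method is not computable. In our setting, each step with a rational stepsize is a rational operation and the global minimizer is a known vertex. Closer in technique is the work on symmetric Hopfield networks, which also descend on an energy function. \v S\'ima and Orponen~\cite{SO} simulated space-bounded Turing machines by families of such networks of growing size. \v S\'ima, Orponen and Antti-Poika~\cite{SOA} obtained Turing universality with the help of an external clock. From this literature we borrow the idea of making a symmetric interaction act in one direction by separating scales.

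We prove that neither a computable rate nor a computable stopping criterion exists. We work in exact arithmetic, with integer quadratic forms on the standard simplex, a vertex as starting point, and any fixed $q\ge2$ and $n\ge q+408$. Theorem~\ref{thm:main} shows that it is undecidable which of two cases holds: the \qRCCD{} algorithm converges to the unique global minimizer almost surely, or no sequence of blocks ever brings the optimality gap below half of its initial value. In the first case the time needed exceeds every computable function of the input size, even if the blocks are chosen in the best possible way (Theorem~\ref{thm:rate}). To our knowledge, no lower bound of this kind has been published for CD on quadratic programs.

The proof has to deal with three features of the algorithm. There is no clock, since blocks arrive in every order and their coordinates move simultaneously. The linear constraint allows mass to pass between any two coordinates, so that variables cannot be updated in isolation. Finally, to succeed with probability one, the simulated computation must be able to restart after any sequence of mistakes.

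Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:reg} constructs a system that multiplies matrices and makes only one-sided errors, and Section~\ref{sec:qp} embeds it in the simplex. The main results are proved in Section~\ref{sec:conv} and transferred to the eigenvalue complementarity problem in Section~\ref{sec:eic}.

\section{The \texorpdfstring{\qRCCD{}}{q-RCCD} algorithm on the simplex}\label{sec:alg}
We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min\{f(x):x\in P\},\qquad P=\{x\in\R^n:\one^\top x=1,\ x\ge0\},
\end{equation}
where $f$ is quadratic. This is the problem of~\cite{GSS} with the redundant upper bounds $x_i\le1$.

Let $x\in P$, $g=\nabla f(x)$, $J\subseteq[n]$ and $L>0$. The \emph{step} with block $J$ and parameter $L$ replaces $x_J$ by the projection of $x_J-g_J/L$ onto $\{u\ge0:\one^\top u=\one^\top x_J\}$. Thus, for some $\gamma\in\R$,
\begin{equation}\label{eq:step}
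x_i^+=\max\{0,\ x_i-(g_i-\gamma)/L\}\quad(i\in J),\qquad x_i^+=x_i\quad(i\notin J).
\end{equation}
The \qRCCD{} algorithm draws blocks of size $q$ independently and uniformly, and uses $L=L_J$, a Lipschitz constant of $\nabla_Jf$ with respect to $x_J$. For $f(x)=x^\top Qx$ this means
\begin{equation}\label{eq:lip}
L_J\ge2\|Q_J\|_2,
\end{equation}
where $Q_J$ is the principal submatrix indexed by $J$. A \emph{run} is any sequence of steps whose parameters satisfy \eqref{eq:lip}. Its blocks may have any sizes, and its blocks and parameters may be chosen in any way. As in the experiments of~\cite{GSS}, we measure stationarity by
\[
\widetilde M(x)=\max_{x'\in P}\langle\nabla f(x),x-x'\rangle .
\]

\begin{lem}\label{lem:transfer}
A step is a sum of \emph{transfers}, at most one for each pair of coordinates. A transfer from $i$ to $k$ moves a positive amount, at most $(g_i-g_k)/L$, from $x_i$ to $x_k$. Applying any subset of these transfers to $x$ gives a point of $P$.
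\end{lem}
\begin{proof}
By \eqref{eq:step}, a coordinate $i$ that decreases loses at most $(g_i-\gamma)/L$, and a coordinate $k$ that increases has $g_k<\gamma$. Distribute the losses over the gains in any way. After any subset of the transfers, coordinate $i$ lies between $x_i$ and $x_i^+$.
\end{proof}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_1$-norm of a vector. The unit vectors are $\e_i$, and inequalities between vectors are entrywise. For $s\in\{1,2\}$ we put $s'=3-s$, and $[s=1]$ equals $1$ if $s=1$ and $0$ otherwise. A superscript $+$ denotes the value after an update.

\section{A system of registers}\label{sec:reg}
An \emph{instance} consists of $B_1,B_2\in\mathbb Q^{18\times18}$ and $u,v\in\mathbb Q^{18}$. It is \emph{positive} if $u^\top B_{i_k}\cdots B_{i_1}v>0$ for some $k\ge0$ and $i_1,\dots,i_k\in\{1,2\}$, and \emph{negative} otherwise.

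\begin{prop}[{\cite[Theorem 1(c)]{Rote}}]\label{prop:rote}
It is undecidable whether an instance is positive.
\end{prop}
Rote states this for stochastic matrices, a starting distribution $v$ and $u=\e_1-\one/18$, as the emptiness problem for probabilistic automata. Without the bound on the dimension, the result goes back to Nasu and Honda, see~\cite{Rote}.

\subsection{Labels}
A symmetric Hessian that applies a matrix in one direction applies its transpose in the other. We first make the transposes harmless. Let $d=40$, and consider the complete bipartite graph with \emph{sides} $\Sigma_1=\{\ra,\rb\}$ and $\Sigma_2=\{1,2,3\}$.

\begin{lem}\label{lem:walk}
From an instance one can compute $\bar u,\bar v\in\mathbb Q^d$ with entries in $[-\frac13,\frac13]$ and, for $\sigma,\tau$ on opposite sides, rational $d\times d$ matrices $C_{\tau\sigma}=C_{\sigma\tau}^\top$ with entries in $[-\frac1d,\frac1d]$. Both vectors, and all rows and columns of the matrices, sum to zero. The instance is positive if and only if
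$\bar u^\top C_{\sigma_k\sigma_{k-1}}\cdots C_{\sigma_1\sigma_0}\bar v>0$ for some walk $\ra=\sigma_0,\dots,\sigma_k=\rb$.
\end{lem}
\begin{proof}
Scale $B_1,B_2,u,v$ so that their $2$-norms are at most one. Let $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Orient the edges as $\ra\to3\to\rb$ and $\rb\to i\to\ra$ for $i=1,2$. Assign $B_i\oplus U$ to $\rb\to i$, assign $I\oplus U$ to the other arcs, and assign the transposes to the reversed arcs. Take the start vector $(v,1,0)$ and the end vector $(u,0,-1)$.

The walks that follow the orientation give exactly the values $u^\top B_{i_k}\cdots B_{i_1}v$. After a reversed arc the last coordinate is at least one, and it never decreases. Hence every other walk has value at most $1-1=0$. Finally, replace each matrix $C$ by $\left(\begin{smallmatrix}C&-C\\-C&C\end{smallmatrix}\right)$ and each vector $p$ by $(p,-p)$, and scale. This preserves all signs.
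\end{proof}

Put $\pi^0=\one+\bar v$. The \emph{successors} of a pair $(\sigma,\pi)$ are the pairs $(\tau,\one+C_{\tau\sigma}\pi)$ with $\tau$ on the other side. The \emph{labels} are $(\ra,\pi^0)$ and its iterated successors. Every label $(\sigma,\pi)$ satisfies $\frac23\one\le\pi\le\frac43\one$ and $|\pi|=d$. The instance is positive if and only if some label $(\rb,\pi)$ has $\bar u^\top\pi>0$.

We fix the constants
\begin{gather*}
N=5d+3=203,\qquad \kappa=\frac1{100N},\qquad \chi=\frac{100}{\kappa},\qquad \lambda=\frac{\kappa}{5d\chi^2},\\
\alpha=2-\frac\kappa\chi,\qquad \varepsilon=\alpha\lambda,\qquad \lambda'=\lambda+2d\varepsilon\chi^2 .
\end{gather*}
Note that $\lambda'\le\kappa$ and $\varepsilon\chi\le\kappa/3$. Following Turakainen's device, see~\cite[Section 2]{Rote}, we pass to the doubly stochastic matrices $A_{\tau\sigma}=\frac1d\one\one^\top+\frac1\alpha C_{\tau\sigma}$. If $(\tau,\pi')$ is a successor of the label $(\sigma,\pi)$, then
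\begin{equation}\label{eq:succ}
\varepsilon\chi A_{\tau\sigma}\pi=\lambda\big(\chi\pi'+(\chi-\kappa)\one\big).
\end{equation}

\subsection{States and targets}
A \emph{state} $\xi=(X,t,r_1,r_2)\in\R^N_+$ consists of five \emph{registers} $X_\sigma\in\R^d_+$, a \emph{seed} $t$ and two \emph{references} $r_1,r_2$. Put $\widetilde X_\ra=X_\ra+\lambda\chi t(\one+\pi^0)$, and $\widetilde X_\sigma=X_\sigma$ for $\sigma\ne\ra$. For $\sigma\in\Sigma_s$ let
\[
|X|_s=\sum_{\tau\in\Sigma_s}|X_\tau|,\qquad \mu_\sigma=|X|_s-|X_\sigma|+[s=1]\,t,
\]
and define $|\widetilde X|_s$ in the same way. Let $W$ be the symmetric matrix given by
\begin{align*}
\tfrac12\xi^\top W\xi={}&\varepsilon\sum_{\sigma\in\Sigma_1,\,\tau\in\Sigma_2}X_\tau^\top A_{\tau\sigma}\widetilde X_\sigma-\varepsilon\chi\big(r_1|X|_2+r_2|\widetilde X|_1\big)+\lambda'r_1r_2\\
&+\kappa\big(r_1|X|_1+r_2|X|_2\big)+(1-\lambda^2)\lambda tr_1-3\chi\Big(t|X|_1+\sum_{\{\sigma,\tau\}}|X_\sigma||X_\tau|\Big),
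\end{align*}
where the last sum is over pairs of distinct registers on the same side. The diagonal of $W$ is zero and its entries lie in $[-3\chi,\kappa]$. The entries of $T=W\xi$ are the \emph{targets}. For $\tau\in\Sigma_s$, put $I_\tau=\sum_{\sigma\in\Sigma_{s'}}A_{\tau\sigma}\widetilde X_\sigma-\chi r_{s'}\one$. Then
\begin{equation}\label{eq:targets}
\begin{aligned}
T_\tau&=\varepsilon I_\tau+(\kappa r_s-3\chi\mu_\tau)\one,\\
T_t&=\varepsilon\lambda\chi(\one+\pi^0)^\top I_\ra+(1-\lambda^2)\lambda r_1-3\chi|X|_1,\\
T_{r_s}&=\lambda'r_{s'}-\varepsilon\chi|\widetilde X|_{s'}+\kappa|X|_s+[s=1](1-\lambda^2)\lambda t .
\end{aligned}
\end{equation}

The intended behaviour is as follows. Side $s$ stores a label $(\sigma,\pi)$ as $X_\sigma=\chi r_s(\one+\pi)$. Moving variables to their targets in the right order writes a successor on the other side, at a scale reduced by the factor $\lambda$. The seed acts as a copy of $(\ra,\pi^0)$ and starts a new computation. We show next that other orders of updates can spoil a computation, but cannot make a register too large relative to its reference.

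\subsection{Safe states}
Let $R_s=\min\{r_s,r_{s'}/\lambda\}$, and note that $\lambda R_s\le R_{s'}$. For a label $(\sigma,\pi)$ with $\sigma\in\Sigma_s$ and for $\beta\ge0$, we say that side $s$ \emph{obeys} $(\sigma,\pi,\beta)$ if
\[
X_\sigma+8\mu_\sigma\one\le\chi(r_s\one+\beta\pi).
\]
Side $s$ is \emph{low} if $X_\sigma+8\mu_\sigma\one\le\chi r_s\one$ for some $\sigma\in\Sigma_s$. Given any label on the other side, a low side obeys one of its successors, for every $\beta\ge0$.

\begin{defn}
Let $H$ be the largest of $r_1$ and the entries of $X_\ra,X_\rb$. A state is \emph{safe} if $\lambda H\le3\chi r_2$ and one of the following holds.
\begin{itemize}
\item[(S1)] For some $s$, side $s$ obeys a triple $(\sigma,\pi,R_s)$ and side $s'$ obeys $(\tau,\pi',\lambda R_s)$, where $(\tau,\pi')$ is a successor of $(\sigma,\pi)$.
\item[(S2)] We have $\lambda t+\kappa|X|_1\le r_1$ and $\lambda^2t\le r_2$. Side $2$ obeys a triple $(\tau,\pi,R_2)$. Moreover, $(\tau,\pi)$ is a successor of $(\ra,\pi^0)$, or $4\lambda^2t\le r_2$.
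\end{itemize}
\end{defn}
In a safe state all register entries on side $s$ are at most $3\chi r_s$. Therefore
\begin{equation}\label{eq:crude}
H\le3\chi R_1,\qquad\lambda t\le R_1,\qquad\text{and }4\lambda t\le R_1\text{ in case (S1)},
\end{equation}
where in case (S1) we use $8t\le3\chi r_1\le9\chi^2R_1$.

\begin{lem}\label{lem:targets}
In a safe state the following hold.
\begin{itemize}
\item[(i)] $T_\tau\le3\chi(r_s-\mu_\tau)\one$ for all $\tau\in\Sigma_s$. If $(\sigma,\pi,\beta)$ is the triple that side $s$ obeys in (S1) or (S2), then $T_\sigma+3\chi\mu_\sigma\one\le\chi(r_s\one+\beta\pi)$.
\item[(ii)] $T_t\le r_1/2-3\chi|X|_1$.
\item[(iii)] $T_{r_s}\ge\lambda r_{s'}+\kappa|X|_s$ for $s=1,2$, and $T_{r_1}\ge\lambda t+\kappa|X|_1$.
\item[(iv)] $T_{r_1}+2r_2$ and all entries of $T_\ra,T_\rb$ are at most $\chi r_2/\lambda$.
\end{itemize}
\end{lem}
\begin{proof}
In case (S2), assign the triple $(\ra,\pi^0,\lambda t)$ to side $1$. Now each side $s$ has a triple $(\sigma,\pi,\beta)$ with $\beta\le R_s$. We claim that
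\begin{equation}\label{eq:input}
I_\tau\le\chi\beta A_{\tau\sigma}\pi\quad(\tau\in\Sigma_{s'}),\qquad|\widetilde X|_s\le2d\chi r_s .
\end{equation}
The entries of $\widetilde X_\ra-X_\ra$ are at most $t$. Hence $I_\tau\le A_{\tau\sigma}(X_\sigma+\mu_\sigma\one-\chi r_s\one)$ and $|\widetilde X|_s\le|X_\sigma+\mu_\sigma\one|$, which gives \eqref{eq:input} for a side that obeys its triple. For side $1$ in case (S2), we have $|X|_1+\chi\lambda t\le\chi r_1$. Then \eqref{eq:input} follows from
\[
I_\tau\le(|X|_1+\chi\lambda t-\chi r_1)\one+\chi\lambda tA_{\tau\ra}\pi^0,\qquad|\widetilde X|_1=|X|_1+2d\chi\lambda t .
\]

(i) Let $(\tau,\pi')$ be any successor of $(\sigma,\pi)$. By \eqref{eq:succ}, \eqref{eq:input} and $\lambda\beta\le r_{s'}$,
\[
T_\tau+3\chi\mu_\tau\one\le\lambda\beta\big(\chi\pi'+(\chi-\kappa)\one\big)+\kappa r_{s'}\one\le\chi(r_{s'}\one+\lambda\beta\pi')\le3\chi r_{s'}\one .
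\]
This proves the first assertion. It also proves the second one for the side with the successor label in (S1), and for side $2$ in the first alternative of (S2), where $\lambda\beta\le R_2$. In the two remaining cases we have $4\lambda\beta\le r_{s'}$, and then the second expression in the display is at most $\chi r_{s'}\one$.

(ii) The triple of side $2$ has $\beta\le r_1/\lambda$. So the first term of $T_t$ is at most $\frac83d\varepsilon\chi^2r_1\le2\kappa r_1$, and the second is at most $\lambda r_1$.

(iii) By \eqref{eq:input}, $\lambda'r_{s'}-\varepsilon\chi|\widetilde X|_{s'}\ge\lambda r_{s'}$. For the second inequality use also $r_2\ge\lambda^2t$.

(iv) By \eqref{eq:input}, the entries of $T_\ra,T_\rb$ are at most $r_2+\kappa H$. Further, $T_{r_1}+2r_2\le3r_2+\kappa NH+\lambda t$. Now apply \eqref{eq:crude} and $R_1\le r_2/\lambda$.
\end{proof}

A \emph{move} takes a state $\xi$ to a state $\xi^+$ with $\xi_j^+=\xi_j+\theta_j(\widehat T_j-\xi_j)$, where $\theta_j\in[0,\kappa]$ for all $j\in[N]$, and
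\begin{equation}\label{eq:move}
\widehat T_\tau\le T_\tau,\qquad\widehat T_t\le T_t+r_1/2,\qquad T_{r_1}\le\widehat T_{r_1}\le T_{r_1}+2r_2,\qquad T_{r_2}\le\widehat T_{r_2}.
\end{equation}

\begin{prop}\label{prop:move}
A move takes a safe state to a safe state.
\end{prop}
\begin{proof}
We first record three consequences of Lemma~\ref{lem:targets}.
\begin{itemize}
\item[(F1)] By (iii), $r_s^+\ge(1-\kappa)r_s$ and $r_{s'}^+\ge\min\{r_{s'},\lambda r_s\}=\lambda R_s$. Thus $r_s^+\ge r_s$ implies $R_s^+\ge R_s$.
\item[(F2)] If $X_\sigma+8\mu_\sigma\one\le\frac12\chi r_s\one$ for some $\sigma\in\Sigma_s$, then side $s$ is low after the move. Indeed, by (i) and (ii) each variable on the left grows by at most $3\kappa\chi r_s$, and $\frac12+24N\kappa\le1-\kappa$. The hypothesis holds in particular if $\kappa|X|_s\le r_s$ and $[s=1]\,t\le r_s$.
\item[(F3)] If $t>r_1$, then by (i) and (ii) neither $t$ nor an entry of $X_\ra,X_\rb$ increases. If in addition $r_1^+<r_1$, or (S2) holds, then $\lambda t^++\kappa|X^+|_1\le r_1^+$ by (iii).
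\end{itemize}

Let side $s$ obey its triple $(\sigma,\pi,\beta)$ from (S1) or (S2). We claim that one of the following occurs:
\begin{itemize}
\item[(a)] $r_s^+\ge r_s$, and the side obeys the same triple after the move;
\item[(b)] the side is low after the move;
\item[(c)] $s=1$ and $t>r_1>r_1^+$.
\end{itemize}
If $r_s$ decreases, then $\kappa|X|_s\le r_s$ by (iii), so (F2) gives (b) unless (c) holds. Suppose that $r_s^+\ge r_s$. If an entry of a register $\tau\in\Sigma_s\setminus\{\sigma\}$ increases, then $\mu_\tau\le r_s$ by (i). Since also $|X_\tau|\le\mu_\sigma\le\frac38\chi r_s$, (F2) applied to $\tau$ gives (b). If $s=1$ and $t$ increases, then $t+3\chi|X|_1\le r_1$ by (ii), and (F2) again gives (b). Otherwise $\mu_\sigma^+\le\mu_\sigma$ and $X_\sigma^+\le\max\{X_\sigma,T_\sigma\}$, so (i) gives (a). This proves the claim. Note that after (a) or (b) the side obeys some label with $\beta=R_s^+$, by (F1).

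Suppose that (S1) holds, with $s$ as in its statement. If (c) occurs, then $4\lambda^2t^+\le\lambda R_1\le r_2^+$ by \eqref{eq:crude} and (F1). Together with (F3) this gives (S2). If (c) does not occur and one side becomes low, it obeys a successor of the label of the other side, so (S1) holds. If both sides satisfy (a), then $R_s^+\ge R_s$ and (S1) holds with the same labels.

Suppose that (S2) holds. If $t\le r_1$, then side $1$ becomes low by (F2), and (S1) holds. If $t>r_1$, then (F3) gives the first inequality of (S2), and $\lambda^2t^+\le\lambda R_1\le r_2^+$. If side $2$ satisfies (a), it keeps its label and the last condition of (S2) persists. If it satisfies (b), it obeys a successor of $(\ra,\pi^0)$. So (S2) holds.

Finally, $\lambda H^+\le\max\{3\chi\lambda R_1,\chi r_2\}\le3\chi r_2^+$ by \eqref{eq:crude}, (iv) and (F1).
\end{proof}

\begin{lem}\label{lem:slack}
\begin{itemize}
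\item[(i)] Let $\xi$ be safe and $E\ge0$. A state $\xi^+$ is safe if $r_s^+-r_s\in[E/2,2E]$ for $s=1,2$ and $|X^+-X|+|t^+-t|\le E/2$.
\item[(ii)] A state $\xi$ is safe if $|\xi|\le\frac{12}{\kappa}\min\{r_1,r_2\}$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Neither $R_1$ nor $R_2$ decreases. The entries of $X_\sigma+8\mu_\sigma\one$ grow by at most $4E\le\chi E/2$. The quantities $\lambda H$, $\lambda t+\kappa|X|_1$ and $4\lambda^2t$ grow by at most $E/2$. So all defining inequalities persist. (ii) Both sides are low, and $H\le\chi r_2$.
\end{proof}

\section{A quadratic program on the simplex}\label{sec:qp}
Fix $q\ge2$ and $n\ge q+408$. We call $2N+4=410$ coordinates of $x$ \emph{active} and arrange them in \emph{levels}. Level $0$ consists of four coordinates $w,c,h,y_0$. For $j\in[N]$, level $j$ consists of the entry $\xi_j$ of a state and a coordinate $y_j$. The other coordinates, at least $q-2$ in number, are \emph{idle}. We order the coordinates so that $x_1=w$ and $x_2=y_1$, and start at $x^0=\e_2$.

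With $S=\chi^2$, put
\[
D=S\Big(\sum_{j=1}^Nj(\xi_j+y_j)-\frac12\Big),\qquad V=|\xi|+h,\qquad z'=(\xi,h,c,D),\qquad z=(z',w).
\]
With $\nu=\kappa\lambda^2/(3\chi N)$ and $K_1=2SN$, define
\begin{equation}\label{eq:f}
\begin{aligned}
F_0(z')&=\tfrac12\|z'\|^2-\tfrac12\xi^\top W\xi-\tfrac\kappa2DV+\kappa h(c-r_2)+\nu h(|X|+t),\\
\Lambda(z')&=2d\chi(r_1+D)-(\one+\bar u)^\top X_\rb+K_1(c+h+D),\\
F(z)&=F_0(z')+w\Lambda(z')-\tfrac12K_2w^2,\\
f(x)&=F(z(x))+K_3\sum_{i\text{ idle}}x_i .
\end{aligned}
\end{equation}
Here $|\xi|$ and $|X|$ are read as sums of entries, so $F$ is a quadratic form.

A transfer within level $j$ updates $\xi_j$ alone. Transfers between levels are unwanted, and $D$ records them. As long as $D$ is small relative to $V$, they can only increase $D$, and this increase outweighs the damage to the state. The coordinates $c$ and $h$ serve to clear $D$, to restart and to erase registers. The coordinate $w$ opens a direction of negative curvature once a label $(\rb,\pi)$ with $\bar u^\top\pi>0$ has been computed.

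Each mixed term of $F_0$ is at least $-\kappa|z'_iz'_j|$. Hence, for $\xi,h,c\ge0$ and any real $D$,
\begin{equation}\label{eq:copos}
F_0(z')\ge\tfrac12\big(1-\kappa(N+3)\big)\|z'\|^2\ge\tfrac14\|z'\|^2 .
\end{equation}
For an active coordinate $i$ on level $j$, the partial derivative of $f$ is
\begin{equation}\label{eq:grad}
g_i=\partial_iF+Sj\,\partial_DF,
\end{equation}
where $\partial_iF=0$ for the coordinates $y_j$. In particular, $g_i$ is linear in $z$.

The coefficients of $F_0$ and $\Lambda$ are bounded by \emph{absolute} constants, that is, independently of the instance, $n$ and $q$. We choose sufficiently large absolute integers $K_2$, $K_3$ and $1/\theta$, in this order. Lemma~\ref{lem:stat} below determines $K_2$. We take $K_3$ larger than all values \eqref{eq:grad} on $P$. Then the face $P_0$ on which the idle coordinates vanish contains all minimizers of $f$, and by Lemma~\ref{lem:transfer} no step leaves $P_0$.

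A step is \emph{short} if $L\ge1/\theta$. We require $\theta\le\kappa$ and $\|\nabla^2f\|_2\le1/\theta$. Since $\langle g,x^+-x\rangle\le-L\|x^+-x\|^2$, and since \eqref{eq:grad} is linear in $z$, for small $\theta$ every short step from $P_0$ satisfies
\begin{equation}\label{eq:short}
f(x^+)\le f(x)-\frac{\|x^+-x\|^2}{2\theta},\qquad\|z^+-z\|\le\min\Big\{\frac{\|z\|}2,\frac13\Big\}.
\end{equation}
One more smallness condition on $\theta$ appears in Proposition~\ref{prop:neg}.

\begin{lem}\label{lem:stat}
Let $K_2$ be large enough, and put $\Delta=f(\e_2)-f^*$.
\begin{itemize}
\item[(i)] Every stationary point in $P_0$ either has $z=0$ or equals $\e_1$. The point $\e_1$ is the unique minimizer of $f$ on $P$.
\item[(ii)] We have $\Delta\ge2$, and $f(x)-f^*\ge\Delta/2$ for all $x\in P$ with $w=0$.
\item[(iii)] We have $\widetilde M(x)\ge\Delta/9$ for all $x\in P_0$ with $\frac13\le w\le\frac23$.
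\end{itemize}
\end{lem}
\begin{proof}
The $O$-constants below do not depend on $K_2$. Let $x\in P_0$ have $z\ne0$ and $F(z)\le0$. By \eqref{eq:copos}, $w>0$ and $\frac14\|z'\|^2\le O(w\|z'\|)+\frac12K_2w^2$. So $\|z'\|\le2\sqrt{K_2}\,w$, and every active coordinate $i$ other than $w$ satisfies
\begin{equation}\label{eq:wbest}
g_i-g_w\ge K_2w-O\big(\sqrt{K_2}\,w\big)\ge K_2w/2 .
\end{equation}
The point $x^*$ with $y_0=y_1=\frac12$ has $z=0$. Hence a stationary point $x\in P_0$ satisfies $2F(z)=\langle g,x-x^*\rangle\le0$. If $z\ne0$, then \eqref{eq:wbest} forces $x=\e_1$.

On $P_0$ we have $f=-\frac12K_2w^2+O(1)$. Thus $f<0$ on $P_0$ when $w\ge\frac13$, which completes (i). It also follows that $2\le\Delta\le K_2$ and $f^*\le-\Delta/2$. As $f\ge0$ when $w=0$, we obtain (ii). In (iii), inequality \eqref{eq:wbest} gives $\widetilde M(x)\ge\langle g,x-\e_1\rangle\ge K_2w(1-w)/2\ge K_2/9$.
\end{proof}

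\section{Convergence analysis of the \texorpdfstring{\qRCCD{}}{q-RCCD} algorithm}\label{sec:conv}
We treat negative and positive instances in turn, and then derive the main results.

\begin{prop}\label{prop:neg}
If the instance is negative, then $w=0$ along every sequence of short steps from $\e_2$, for arbitrary blocks.
\end{prop}
\begin{proof}
Put $\hat r_s=r_s+D$ and $\hat\xi=(X,t,\hat r_1,\hat r_2)$. We show that short steps preserve the property
\[
x\in P_0,\qquad w=0,\qquad D\ge0,\qquad\hat\xi\text{ is safe}.
\]
It holds at $\e_2$ by Lemma~\ref{lem:slack}(ii). At a point with this property, $\nu(|X|+t)\le\kappa\hat r_2$ by \eqref{eq:crude} and the bound preceding it. Therefore
\begin{equation}\label{eq:partials}
\begin{gathered}
\partial_DF=D-\tfrac\kappa2V,\qquad|\partial_{\xi_j}F|\le3\chi(V+D),\\
0\le g_c\le c+h,\qquad-3\chi(V+D)\le g_h\le c+h+D .
\end{gathered}
\end{equation}
Since $S\kappa=100\chi$, it follows from \eqref{eq:grad} that $g_i\le K_1D$ for all active coordinates $i$ other than $w,c,h$.

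We first show that $w$ receives nothing. If side $1$ of $\hat\xi$ obeys a triple $(\rb,\pi,\beta)$ in (S1), then $\bar u^\top\pi\le0$ and $\beta\le\hat r_1$, so
\[
(\one+\bar u)^\top X_\rb\le\chi\big(d\hat r_1+\beta(d+\bar u^\top\pi)\big)\le2d\chi\hat r_1 .
\]
In the other cases $|X_\rb|\le\chi\hat r_1$, and the same bound holds. Hence $g_w=\Lambda\ge K_1(c+h+D)\ge g_i$ for every other active $i$. By Lemma~\ref{lem:transfer}, $w^+=0$.

\emph{Case 1: $D\le\kappa V/4$.} If the level of $i$ has a larger index than the level of $k$, then \eqref{eq:grad} and \eqref{eq:partials} give
\[
g_i-g_k\le6\chi(V+D)-S\kappa V/4\le0 .
\]
So every transfer stays within a level or goes to a level with a larger index.

Apply first the transfers within levels. They leave $D$ unchanged and change $\xi_j$ by $-\theta_j\partial_{\xi_j}F$ with $\theta_j\in[0,\theta]$. Put $\widehat T_j=\hat\xi_j-\partial_{\xi_j}F$, and let $T=W\hat\xi$. By \eqref{eq:targets} and \eqref{eq:f},
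\begin{align*}
\widehat T_\tau&=T_\tau-\big((\tfrac\kappa2-\varepsilon\chi)D+\nu h\big)\one,\\
\widehat T_t&=T_t+\big(\tfrac\kappa2-\lambda(1-\lambda^2-2d\varepsilon\chi^2)\big)D-\nu h,\\
\widehat T_{r_s}&=T_{r_s}+(1+\tfrac\kappa2-\lambda')D+[s=2]\,\kappa h .
\end{align*}
As $0\le D\le\min\{\hat r_1,\hat r_2\}$, these satisfy \eqref{eq:move} for the state $\hat\xi$. So $\hat\xi$ makes a move, and it stays safe by Proposition~\ref{prop:move}.

Now apply the other transfers, and let $a$ be their total amount. They increase $D$ by some $E\ge Sa$, and change $\xi$ by at most $2a\le E/2$ in $\ell_1$-norm. By Lemma~\ref{lem:slack}(i), $\hat\xi$ stays safe.

\emph{Case 2: $D>\kappa V/4$.} Now all active coordinates have $g_k\ge-O(D)$, with an absolute constant. Apply first the transfers whose source is neither $c$ nor $h$. Each has amount $O(\theta D)$. For $\theta$ small enough, the resulting values satisfy $D'\ge D/2$ and $|\xi'|\le5D/\kappa$. Thus $|\hat\xi'|\le12D'/\kappa$, and $\hat\xi'$ is safe by Lemma~\ref{lem:slack}(ii). The remaining transfers start on level $0$. Those that end there change neither $\xi$ nor $D$, and the others preserve safety as in Case~1.
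\end{proof}

For positive instances we study the algorithm near $z=0$ under magnification. A block that consists of two active coordinates $i,k$ and $q-2$ idle ones performs a \emph{pair step}: if $g_i\ge g_k$, it transfers $\min\{x_i,(g_i-g_k)/(2L)\}$ from $i$ to $k$.

A \emph{configuration} is a pair $(z,y)$ with $\xi,h,c,w\ge0$, $D\in\R$ and $y\in[0,\infty]^{N+1}$. Here $D$ is an independent variable, which changes by $S(j'-j)a$ when an amount $a$ goes from level $j$ to level $j'$. Through \eqref{eq:grad}, pair steps act on configurations. They are continuous in the configuration and in $L$, and they commute with positive scaling.

\begin{lem}\label{lem:win}
Let the instance be positive, and fix a parameter $L\ge1/\theta$ for each pair. Consider a configuration with $z\ne0$, $y_0=\infty$ and $y_k=\infty$ for some $k\ge1$. Then a finite sequence of pair steps leads to $F<0$.
\end{lem}
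\begin{proof}
Call a configuration \emph{winning} if such a sequence exists. The winning set is open and invariant under scaling. It therefore suffices to reach it by pair steps, scalings and passages to a limit. A configuration with $\partial_wF<0$ is winning, since repeating the pair $(y_0,w)$ drives $F$ to $-\infty$.

We use two limit operations. To \emph{relax} a pair along which $F$ is strictly convex, repeat its step indefinitely. The limit minimizes $F$ over the feasible transfers within the pair. To \emph{settle} a subset of the variables $\xi_j,h,c$, cycle through the pair $(y_0,y_k)$ and through the variables $p$ of the subset, pairing $p$ with the $y$-coordinate of its level whenever $\partial_pF>0$. These variables are nonincreasing, so they converge. Each step of $(y_0,y_k)$ moves $D$ a fixed fraction of the way to the zero of $\partial_DF$, so $D$ converges too. In the limit,
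\begin{equation}\label{eq:settle}
\partial_DF=0,\qquad p\,\partial_pF\le0\quad\text{for all $p$ in the subset}.
\end{equation}

\emph{Step 1: we may assume $w=0$ and $z\ne0$.} Let $w>0$. If $\partial_wF=0$, settle $\xi,h,c$. If $\partial_wF$ remained zero throughout, then \eqref{eq:settle} and Euler's identity $2F=\langle\nabla F,z\rangle$ would give $F\le0$ in the limit. This is impossible, because $\partial_wF=0$ implies $F=F_0+\frac12K_2w^2>0$. So we may assume $\partial_wF>0$. Then $\Lambda>0$, so $z'\neq0$, and finitely many steps of $(w,y_0)$ give $w=0$ without changing $z'$.

\emph{Step 2: we may assume in addition $c>0$.} Let $c=0$. If $V=0$ and $D>0$, a step of $(y_k,c)$ makes $c$ positive. If $V=0$ and $D<0$, a step of $(y_0,\xi_1)$ makes $V$ positive. If $V>0$, relax $(y_0,y_k)$, so that $\partial_DF=0$. By Euler's identity and \eqref{eq:copos},
\[
hg_h+\sum_j\xi_jg_{\xi_j}=2F_0\ge\tfrac12\|z'\|^2>\kappa hV=g_cV .
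\]
So some positive variable among $\xi,h$ has a larger partial derivative than $c$, and one pair step makes $c$ positive.

\emph{Step 3: we may assume that $c=1$, the rest of $z$ is zero, and all $y_j=\infty$.} Settle $\xi,h$. By \eqref{eq:settle}, the limit satisfies $2F_0(\xi,h,0,D)+\kappa hc\le0$, so $\xi,h,D$ vanish. For each $j$ with $y_j=0$, perform one step of $(c,y_j)$ and relax $(y_0,y_k)$. This makes $y_j$ positive, keeps $c>0$ and restores $D=0$. Steps of $(c,y_0)$ now make $c$ positive and arbitrarily small. Rescale to $c=1$ and pass to the limit.

\emph{Step 4: two operations on states.} From now on we use only pairs within a level, so $D=0$. When $h=0$, relaxing $(\xi_j,y_j)$ replaces $\xi_j$ by $\max\{0,T_j\}$. We call this an \emph{update}. If $|\xi|/c$ is small enough, we can also \emph{erase} any register or the seed, that is, set it to zero without changing the rest of $\xi$. To do so, relax $(c,h)$, which leaves both variables above one third of the previous value of $c$. The term $\nu h(|X|+t)$ then lets us relax the chosen variables to zero. Finally, relax $(h,y_0)$, which gives $h=0$ because $c>r_2$.

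Starting from $\xi=0$, relax $(c,h)$, then $r_2$ with its $y$-coordinate, and then $(h,y_0)$. This gives $c=\frac12$, $h=0$ and $r_2=\kappa/2$. Alternating updates of $r_1$ and $r_2$ now produce arbitrarily small positive multiples of the state $\xi^0=(0,0,1,\lambda')$. Updates and erasures are continuous and positively homogeneous in $\xi$. So any finite sequence of them can be carried out on a small enough multiple of $\xi^0$.

Let $\mathcal R$ be the closure of the set of states obtained from $\xi^0$ by these two operations. It is closed under both. It suffices to find a state in $\mathcal R$ with
\begin{equation}\label{eq:goal}
(\one+\bar u)^\top X_\rb>2d\chi r_1 ,
\end{equation}
since then relaxing $(c,y_0)$ gives $c=0$ and $\partial_wF=\Lambda<0$.

\emph{Step 5: the computation.} Say that side $s$ \emph{holds} a label $(\sigma,\pi)$ if $r_s>0$, $\mu_\sigma=0$ and $X_\sigma=\chi r_s(\one+\pi)$. The \emph{round} for $\tau\in\Sigma_s$ erases the registers of side $s$, and the seed if $s=1$, then updates $r_s$, and then updates the entries of $X_\tau$. Suppose that side $s'$ holds a label. By \eqref{eq:succ} and \eqref{eq:targets}, the round sets $r_s=\lambda r_{s'}$ and makes side $s$ hold the successor with register $\tau$.

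It remains to start the computation. From $\xi^0$, update $r_1$ and then $t$. This gives $t=\lambda(\lambda-\lambda^2\lambda')r_2>0$. Put $\beta=\lambda t$ and fix $\tau\in\Sigma_2$. The round for $\tau$, followed by an update of $r_1$, computes
\begin{align*}
r_2&=\max\{0,\ \lambda'r_1-2d\varepsilon\chi^2\beta\},\\
X_\tau&=\max\big\{0,\ \varepsilon\chi\big(\beta A_{\tau\ra}\pi^0+(\beta-r_1)\one\big)+\kappa r_2\one\big\},\\
r_1^+&=\max\{0,\ \lambda'r_2-\varepsilon\chi|X_\tau|+(1-\lambda^2)\beta\}.
\end{align*}
The map $r_1\mapsto r_1^+$ has Lipschitz constant at most $(2d+1)\kappa^2<1$. For $r_1=\beta$ we get $r_2=\lambda\beta$, $X_\tau=\chi r_2(\one+\pi')$ and $r_1^+=\beta$, where $(\tau,\pi')$ is a successor of $(\ra,\pi^0)$. Iterating, we find a state in $\mathcal R$ in which side $2$ holds $(\tau,\pi')$.

Further rounds follow any prescribed walk. Since the instance is positive, we reach a state in which side $1$ holds a label $(\rb,\pi)$ with $\bar u^\top\pi>0$. There $(\one+\bar u)^\top X_\rb=\chi r_1(2d+\bar u^\top\pi)$, which gives \eqref{eq:goal}.
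\end{proof}

In view of Section~\ref{sec:eic}, we allow the parameters in the next result to depend on the iterate.

\begin{prop}\label{prop:pos}
Let the instance be positive. For each block $J$ of size $q$, let $L_J:P\to[1/\theta,\infty)$ be continuous. Then the \qRCCD{} algorithm with parameters $L_J(x^m)$ and $x^0=\e_2$ converges to $\e_1$ almost surely.
\end{prop}
\begin{proof}
As in~\cite[Section 4]{GSS}, almost surely all accumulation points are stationary. Indeed, let $\varphi(x)$ be the mean of $\|x^+-x\|^2$ over the blocks. This function is continuous and vanishes only at stationary points, and $\sum_mE[\varphi(x^m)]<\infty$ by \eqref{eq:short}. Also $z(x^m)\ne0$ for all $m$, by \eqref{eq:short}.

Fix a block for each pair step. We claim that there is an integer $\ell$ such that, from every $x\in P_0$ with $0<\|z\|\le1/\ell$, at most $\ell$ pair steps lead to $f<0$. Otherwise, take a counterexample $x^{(\ell)}$ for each $\ell$. Along a subsequence, $x^{(\ell)}$ converges to a point $\bar x$ with $z=0$, and $(z^{(\ell)},y^{(\ell)})/\|z^{(\ell)}\|$ converges to a configuration with $\|z\|=1$. At $\bar x$ we have $\sum_{j\ge0}y_j=1$ and $\sum_jjy_j=\frac12$, so $y_0\ge\frac12$ and $y_k>0$ for some $k\ge1$. Hence Lemma~\ref{lem:win} applies to the limit configuration, with the parameters $L_J(\bar x)$, and yields a finite sequence of pairs. Applied to $x^{(\ell)}$, this sequence moves the point by $O(\|z^{(\ell)}\|)$, so the parameters that it uses tend to $L_J(\bar x)$. By continuity and scaling it leads to $f<0$ for large $\ell$, a contradiction.

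On the event that $f(x^m)\ge0$ for all $m$, Lemma~\ref{lem:stat}(i) gives $z(x^m)\to0$ almost surely. From some time on, each further group of $\ell$ iterations then leads to $f<0$ with conditional probability at least $\binom nq^{-\ell}$. By the conditional Borel--Cantelli lemma, this event has probability zero. Once $f(x^m)<0$, the only possible stationary accumulation point is $\e_1$.
\end{proof}

We can now prove the main results.

\begin{thm}\label{thm:main}
Fix $q\ge2$ and $n\ge q+408$, and let $x^0=\e_2$. From an instance one can compute a symmetric $n\times n$ matrix $Q$ with positive integer entries and the following properties. The function $f(x)=x^\top Qx$ has the unique minimizer $\e_1$ on $P$. The gap $\Delta=f(x^0)-f^*$ is at least $2$, and $f(x)-f^*\ge\Delta/2$ for all $x\in P$ with $x_1=0$. Moreover:
\begin{itemize}
\item[(i)] If the instance is negative, then every run has $x_1^m=0$ for all $m$.
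\item[(ii)] If the instance is positive, then for any constants $L_J$ satisfying \eqref{eq:lip}, the \qRCCD{} algorithm almost surely converges to $\e_1$ and produces an iterate with $x_1^m>0$ and $\widetilde M(x^m)\ge\Delta/9$.
\end{itemize}
In particular, it is undecidable whether the \qRCCD{} algorithm converges to the global minimizer with probability one or with probability zero.
\end{thm}
\begin{proof}
On the hyperplane $\one^\top x=1$, the function in \eqref{eq:f} equals $x^\top Q_0x$ for a rational symmetric matrix $Q_0$. Choose an integer $\Omega$ such that all entries of $Q_0+\Omega\one\one^\top$ are at least $1/\theta$. Passing to this matrix changes $f$ on $P$ by a constant and its gradient by a multiple of $\one$, which affects neither the steps nor $\widetilde M$. Now \eqref{eq:lip} forces every step to be short. Let $Q$ be obtained by clearing denominators. This multiplies $f$, $\Delta$, $\widetilde M$ and the admissible parameters by the same positive integer.

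The statements follow from Lemma~\ref{lem:stat} and Propositions~\ref{prop:neg}, \ref{prop:pos} and~\ref{prop:rote}. For the last part of (ii), note that $x_1^m$ goes from $0$ to $1$ in increments of at most $\frac13$ by \eqref{eq:short}, and so visits $[\frac13,\frac23]$.
\end{proof}

\begin{thm}\label{thm:rate}
Fix $q\ge2$ and $n\ge q+408$, and let $\Phi:\mathbb N\to\mathbb N$ be computable. There is a symmetric integer $n\times n$ matrix $Q$, of some bit size $b$, such that the following hold for $f(x)=x^\top Qx$, $x^0=\e_2$ and $\Delta=f(x^0)-f^*\ge2$.
\begin{itemize}
\item[(i)] Every run satisfies $f(x^m)-f^*\ge\Delta/2$ for all $m\le\Phi(b)$.
\item[(ii)] For any constants $L_J$ satisfying \eqref{eq:lip}, the \qRCCD{} algorithm almost surely converges to the global minimizer and has $\widetilde M(x^m)\ge\Delta/9$ for some $m>\Phi(b)$.
\end{itemize}
\end{thm}
\begin{proof}
For a matrix from Theorem~\ref{thm:main}, consider the statement that some run has $x_1^m>0$ for some $m\le\Phi(b)$. There are finitely many block sequences of this length, and \eqref{eq:step} and \eqref{eq:lip} are semialgebraic conditions. So the statement is decidable by the Tarski--Seidenberg theorem. It is false for all negative instances. By Proposition~\ref{prop:rote}, it must also be false for some positive instance. The matrix of that instance has both properties.
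\end{proof}

\begin{rem}
Let $\bar f=\lim_mf(x^m)$. Theorem~\ref{thm:rate} excludes every estimate $E[f(x^m)-\bar f]\le C\rho^m$ or $E[f(x^m)-\bar f]\le C/\log m$ with rational constants $C$ and $\rho<1$ computable from the data. It excludes the same estimates for $E[\sup_{k\ge m}\widetilde M(x^k)]$. Part (i) applies equally to greedy and cyclic selection rules, and to larger blocks.
\end{rem}

An a priori bound is not the only way to terminate. A \emph{stopping criterion} is a computable test that reads $Q$, $x^0$ and the blocks drawn so far, and decides whether to stop.

\begin{thm}\label{thm:stop}
Fix $q\ge2$ and $n\ge q+408$, and let $x^0=\e_2$ and $L_J=2\|Q_J\|_1$. No stopping criterion has the following property: for every symmetric matrix $Q$ with positive integer entries, with probability at least $\frac23$ it stops the \qRCCD{} algorithm at an iterate with $f(x^m)-\bar f<1$.
\end{thm}
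\begin{proof}
Apply such a criterion to a matrix from Theorem~\ref{thm:main}. With probability at least $\frac23$, it stops with $x_1^m=0$ if the instance is negative, and with $x_1^m>0$ if the instance is positive. These two events are disjoint. All iterates are rational, so enumerating the finite block sequences approximates both probabilities from below. Exactly one of the approximations eventually exceeds $\frac12$. This decides the instance, contrary to Proposition~\ref{prop:rote}.
\end{proof}

\section{The eigenvalue complementarity problem}\label{sec:eic}
In~\cite[Section 5.2]{GSS}, the \qRCCD{} algorithm is applied to the eigenvalue complementarity problem, with parameters that depend on the iterate:
\begin{equation}\label{eq:eic}
\max_{x\in P}\ \ln\frac{x^\top Ax}{x^\top Bx},\qquad L_J=2\Big(\frac{\|A_J\|_1}{x^\top Ax}+\frac{\|B_J\|_1}{x^\top Bx}\Big).
\end{equation}
Our construction covers this implementation.

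\begin{thm}
Fix $q\ge2$ and $n\ge q+408$, and let $B=\one\one^\top$ and $x^0=\e_2$. For symmetric matrices $A$ with positive integer entries for which $\e_1$ is the unique maximizer of \eqref{eq:eic}, it is undecidable whether the \qRCCD{} algorithm with the parameters in \eqref{eq:eic} converges to $\e_1$ with probability one or with probability zero.
\end{thm}
\begin{proof}
Let $Q_0$ be as in the proof of Theorem~\ref{thm:main}. Take $A=\Omega\one\one^\top-Q_0$, with an integer $\Omega$ so large that all entries are at least $1/\theta$. On $P$ the objective is $\ln(\Omega-f(x))$ with $f$ from \eqref{eq:f}, so $\e_1$ is the unique maximizer. Its gradient is $-\nabla f(x)/(x^\top Ax)$ plus a multiple of $\one$. Hence an ascent step for \eqref{eq:eic} is the step \eqref{eq:step} for $f$ with parameter $2(\|A_J\|_1+q\,x^\top Ax)$. This parameter is continuous in $x$ and at least $1/\theta$, so Propositions~\ref{prop:neg} and~\ref{prop:pos} apply. Clearing the denominators of $A$ does not change the steps.
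\end{proof}

\section{Conclusions}
The explicit rate in~\cite{GSS} concerns the best iterate of the \qRCCD{} algorithm. We have shown that it has no computable counterpart for the distance of the objective value from its limit, or for the stationarity of all later iterates, see Theorem~\ref{thm:rate}. A stopping criterion cannot supply the missing guarantee on the objective value either, see Theorem~\ref{thm:stop}. This holds for quadratic programs of fixed dimension whose unique global minimizer is known in advance.

Our instances have large coefficients, and their computations take place at ever smaller distances from a set of saddle points. The results therefore concern exact arithmetic and the worst case. They do not cover $q>n-408$, a start at the barycenter, or the densest $k$-subgraph relaxation of an unweighted graph. Whether the \qRCCD{} algorithm has a computable rate on that relaxation is a natural next question.

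\end{document}
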